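# The price of one-way communication in event-triggered leader-following control over lossy links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately $N$ linear followers can track a noise-driven leader when unpinned followers learn about it only from packets. A packet may carry any real vector. It is either delivered instantly or lost without trace, independently with probability $p$. Let the leader have growth rate $\alpha>0$, let each follower broadcast at most $R$ times per unit time on average, and put $r=R\ln(1/p)/(2\alpha)$. For $r>1$, we prove that the least mean-square tracking error on the worst directed graph is $N^{\theta+o(1)}$, where $\theta=\min\{2/r,\,1/(r-1)\}$. The lower bound holds on the directed chain for every triggering rule, encoder and controller. It is matched by an explicit protocol with a dwell time of order $1/(N\ln N)$. The best time-triggered exponent is $1/(r-1)$. On undirected graphs of bounded degree, any positive rate permits an error bound independent of $N$, with a dwell time of order $1/N$. We also characterize, up to the boundary, the rates and dwell times that allow a finite error on a given graph.

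## 1 Introduction

Event-triggered control saves communication by transmitting only when the need arises [1,2]. Its use in multi-agent systems has led to a large literature; see [3–5], the survey [6], and the recent designs [7,8].

For followers with general linear dynamics and a possibly unstable leader, Cheng and Ugrinovskii [9] proposed a scheme in which information moves in one direction only. An agent broadcasts at its own event times and never requests anything. Their error bound grows with the number of followers, and they observed that it can be reduced at the expense of more events. In their simulations an undirected chain used fewer events than a directed one. Robustness was left as an open problem.

These issues are connected. The algorithm in [9] integrates the combinational state from initial data, so it relies on the absence of disturbances and losses. When both are present, a sender on a one-way link cannot tell whether its listener needs another packet. It is then unclear whether event triggering still saves anything, and how the best possible accuracy depends on the size of the network. Sufficient conditions for particular triggering rules cannot settle these questions. A general lower bound must also allow for the information carried by event times and by silence [10].

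In this paper we answer these questions for independent losses, instantaneous delivery and unquantized packets. The main contribution is the exact exponent with which the optimal mean-square error grows in $N$ on the worst directed graph, for an unstable leader and a normalized rate $r>1$ (Theorem 1). We also find the exponent for time-triggered schedules (Theorem 2). Event triggering improves the exponent precisely when $1<r<2$, and the ratio of the two exponents is unbounded as $r\downarrow1$. When the leader's growth rate is zero, the error grows as a power of $\ln N$ (Theorem 3). None of this growth is necessary on undirected graphs of bounded degree (Theorem 4). The protocols in these results have positive dwell times that decrease with $N$.

A second contribution is a cut condition for a finite error on a given graph, with prescribed average rates and dwell times (Theorem 5). A sender counts at its peak rate if it can be reached from the receiving side of the cut, and at its average rate otherwise.

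The closest earlier work concerns estimation over erasure links [11]. Gupta et al. [12] obtained a cut condition for networks that transmit at every time step. We use their idea of forwarding the newest information, and the time-triggered part of Theorem 5 is a continuous-time form of their condition. On a single link with acknowledgments, Mesquita, Hespanha and Nair [13] showed that redundancy assigned on demand costs little on average. Triggering rules for lossy loops were designed in [14,15]. For long chains, logarithmic block lengths are familiar from [16], while [17,18] study the speed of information and [19] studies its age under fixed schedules. In comparison, we optimize the tracking error over all triggering rules under an average rate constraint at every relay. To our knowledge, the resulting exponents and the event-triggered cut condition are new.

Section 2 formulates the problem. Directed and undirected graphs are treated in Sections 3 and 4, and the cut condition in Section 5. Section 6 gives an example, and Section 7 concludes.

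We write $\mathbf P$ and $\mathbf E$ for probability and expectation, $v^*$ for the conjugate transpose, and $y_+=\max\{y,0\}$. The positive constants $c,C$ may change from line to line. Outside Section 5 they do not depend on $N$.

## 2 Problem formulation and preliminaries

### 2.1 Communication graph

The followers are the nodes of a directed graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,N\}$. An edge $(j,i)$ means that $i$ listens to $j$. Some followers are *pinned*, and we always assume that every follower is reachable from a pinned one. The *directed chain* has edges $(j,j+1)$, and only its first node is pinned.

At each of its event times, follower $j$ broadcasts one packet, which may contain any real vector. The copy on each outgoing edge is lost with probability $p\in(0,1)$ and is otherwise delivered instantly. Formally, each edge has an i.i.d. sequence of loss variables indexed by the packet number, and these sequences are independent. A lost copy leaves no trace at either end. Put $\ell=\ln(1/p)$.

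### 2.2 Problem formulation

The leader and the followers obey
$$
\mathrm dx_0=Ax_0\,\mathrm dt+\mathrm dw_0,\qquad \mathrm dx_i=(Ax_i+Bu_i)\,\mathrm dt+\mathrm dw_i. \tag{1}
$$
Here $x_i\in\mathbb R^n$, the pair $(A,B)$ is stabilizable, and the initial states are deterministic. The $w_i$ are standard Wiener processes, independent of each other and of the losses. Let $\alpha\ge0$ be the largest real part of an eigenvalue of $A$. Let $\nu$ be the size of the largest Jordan block of an eigenvalue with real part $\alpha$.

As in [9], the followers have a common clock. Each follower measures its own state, and a pinned follower also measures $x_0$. There are no other sensors. The *record* of a follower lists the times, senders and contents of the packets delivered to it. The followers may share an independent random seed. We denote by $\zeta$ this seed together with the paths of $w_1,\dots,w_N$.

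**Definition 1.** A *protocol* determines the input, event times and packets of each follower as causal measurable functions of its measurements, its record and the seed. Bounded intervals must contain finitely many events, and the closed loop must be well posed. By this we mean that the signals of any set of followers on $[0,t]$ are measurable functions of $\zeta$, the losses inside the set, the packets delivered to the set from outside on $[0,t]$, and, if the set contains a pinned node, $w_0$ on $[0,t]$. A protocol is *time-triggered* if its event times are deterministic.

A protocol may be nonlinear, have unlimited memory, and be designed for the given graph and initial states. Only broadcasts count as events.

Let $Z_j(t)$ be the number of events of $j$ on $[0,t]$. The *rate* of $j$ is $\limsup_{t\to\infty}\mathbf EZ_j(t)/t$. A *dwell time* is a deterministic lower bound on its inter-event intervals. With $\varepsilon_i=x_0-x_i$, we wish to minimize
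$$
J=\max_i\ \limsup_{t\to\infty}\mathbf E\|\varepsilon_i(t)\|^2
$$
subject to all rates being at most $R$. When $\alpha>0$, put
$$
R_*=2\alpha/\ell,\qquad r=R/R_*.
$$

### 2.3 Preliminaries

All our designs are *relay protocols*. Follower $i$ stores a stamp $s_i(t)\le t$ and the sample $x_0(s_i(t))$. Pinned followers take samples, every packet carries the sender's stored pair, and a receiver keeps the newer pair. The control law is
$$
u_i=K(\hat x_i-x_i),\qquad \hat x_i(t)=e^{A(t-s_i(t))}x_0(s_i(t)),
$$
where $A-BK$ is Hurwitz. Before the first sample arrives, $s_i=-\infty$ and $\hat x_i=0$. Event times and stamps are determined by the losses alone. Define the age and its cost by
$$
\tau_i(t)=t-\max\{s_i(t),0\},\qquad g(y)=(1+y)^{2\nu-1}e^{2\alpha y}.
$$
Note that $g(y+y')\le g(y)g(y')$.

**Lemma 1.** *A relay protocol satisfies $J\le C\max_i\sup_t\mathbf Eg(\tau_i(t))$, where $C$ depends only on $A,B,K$ and $x_0(0)$.*

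*Proof:* The stamp is independent of $w_0$. Given the stamp, $x_0(t)-\hat x_i(t)$ is the response to the noise of the last $\tau_i(t)$ time units, plus $e^{At}x_0(0)$ if no sample has arrived. Its conditional mean square is at most $Cg(\tau_i(t))$. Also,
$$
\mathrm d\varepsilon_i=\big((A-BK)\varepsilon_i+BK(x_0-\hat x_i)\big)\mathrm dt+\mathrm dw_0-\mathrm dw_i .
$$
Variation of constants and Minkowski's inequality give the claim. $\square$

For the lower bounds with $\alpha>0$, take a unit vector $v$ with $v^*A=\mu v^*$ and $\operatorname{Re}\mu=\alpha$. If $\mu$ is real, take $v$ real and put $d=1$. Otherwise put $d=2$ and identify $\mathbb C$ with $\mathbb R^2$. The mode $\xi=v^*x_0\in\mathbb R^d$ satisfies
$$
\xi(t)=e^{\mu(t-t')}\big(\xi(t')+W\big),\qquad W=\int_{t'}^te^{-\mu(s-t')}v^*\mathrm dw_0(s). \tag{2}
$$
For $t-t'\ge1$, the covariance of the Gaussian variable $W$ lies between $cI$ and $CI$. When $d=2$, this uses the linear independence of the real and imaginary parts of $v$. Multiplication by $e^{\mu y}$ scales volume in $\mathbb R^d$ by $e^{d\alpha y}$.

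## 3 Tracking error growth under a directed graph $\mathcal G$

We first describe the protocol. Choose integers $k\ge1$ and $L\ge3$, and put $\pi=1/(2kN)$. Each follower has a counter, initially zero, and a flag, initially down. At every multiple $t$ of $\pi$ it performs the following steps in order.

1. If the counter is positive, broadcast the stored pair and decrease the counter by one.
2. Process the received packets. If pinned and $t=mL$ for an integer $m\ge0$, take a sample. If the stamp has increased, raise the counter to at least $k$ when the flag is down, and to $2k$ when it is up.
3. If $t=mL+1$, check the stamp. If it is less than $mL$, *deadline $m$ is missed*: raise the flag and set the counter to $2k$. Otherwise lower the flag.

Thus a new sample triggers a burst of $k$ packets, and a follower that has been left waiting uses bursts of $2k$.

**Theorem 1.** *Let $\alpha>0$, $r>1$, and*
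$$
\theta_e=\min\Big\{\frac2r,\ \frac1{r-1}\Big\}.
$$

*(i) For every $\theta>\theta_e$ and all sufficiently large $N$, there are $k=O(\ln N)$ and $L$ such that, on every graph with $N$ followers, the above protocol has rates at most $R$, dwell time $\pi$, and $J\le N^\theta$.*

*(ii) For every $\theta<\theta_e$ and all sufficiently large $N$, every protocol on the directed chain with rates at most $R$ has $J>N^\theta$.*

**Remark 1.** The protocol uses no information about the graph except $N$. Part (ii) assumes no dwell time. For $r<1$ and $N\ge2$, every protocol on the chain has $J=\infty$; see Corollary 1.

*Proof of Theorem 1(i):* Put $\varrho=Np^k$ and suppose $\varrho\le1$. Fix $m$, a follower $i$, and a simple path to $i$ from a pinned node. Call a node *informed* if its stamp is at least $mL$. The last informed node on the path is the *front*. A new front has just increased its stamp, so it starts a burst.

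Suppose that each node of the path delivers to its successor one of its first $k$ packets after becoming informed. Then $i$ is informed by time $mL+Nk\pi<mL+1$. Hence $i$ misses deadline $m$ with probability at most $\varrho$.

Now let $a\ge1$, and condition on a history in which $i$ is uninformed just before $(m+a)L$. Every node beyond the front missed the preceding deadline. Its flag stays up until it becomes informed, and it then sends $2k$ packets. The present front starts a burst of at least $k$ packets during $[(m+a)L,(m+a)L+1]$, because it either obtains the new sample or misses the deadline.

Unless one of these bursts is entirely lost on the next edge of the path, $i$ is informed by time $(m+a)L+2$. The conditional probability of failure is at most $p^k+Np^{2k}\le2p^k$. By induction,
$$
\mathbf P\{s_i((m+a)L+2)<mL\}\le\varrho(2p^k)^a,\qquad a\ge0 .
$$
It follows that $\mathbf P\{\tau_i(t)>(a+1)L+2\}\le\varrho(2p^k)^a$ for all $t$. If $4p^kg(L)\le1$, Lemma 1 and a geometric sum give
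$$
J\le C\big(g(L)+\varrho\,g(L)^2\big). \tag{3}
$$

Next we count events. In the first $M$ periods a stamp increases at most $M$ times. If it increases to $mL$ while the flag is up, then deadline $m-1$ or deadline $m$ was missed. The number of broadcasts is therefore at most $kM$ plus $4k$ times the number of missed deadlines. Each rate is at most $k(1+4\varrho)/L$.

For a constant $\kappa>1$, choose
$$
k=\lceil\kappa\ln N/\ell\rceil,\qquad L=\lceil k(1+4\varrho)/R\rceil. \tag{4}
$$
Then the rates are at most $R$, $\varrho\le N^{1-\kappa}$, and $g(L)=N^{\kappa/r+o(1)}$. Since $r>1$, we have $p^kg(L)\to0$. Thus (3) gives
$$
J\le N^{\max\{\kappa/r,\ 1-\kappa+2\kappa/r\}+o(1)}.
$$
The maximum tends to $2/r$ as $\kappa\downarrow1$, and equals $1/(r-1)$ at $\kappa=r/(r-1)$. $\square$

Before proving part (ii), we record two properties of the chain. Let $\chi_j$ be the loss sequence of edge $(j,j+1)$. Let $\mathcal F_1(t)$ be generated by $\zeta$ and $w_0$ on $[0,t]$. For $j\ge2$, let $\mathcal F_j(t)$ be generated by $\zeta$ and the record of $j$ on $[0,t]$. Put
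$$
\mathcal F_j^+(t)=\mathcal F_j(t)\vee\sigma(\chi_j,\dots,\chi_{N-1}).
$$
First, the $\sigma$-algebras $\mathcal F_j^+(t)$ decrease in $j$. By independence, the conditional law of $w_0$ is the same given $\mathcal F_j^+(t)$ as given $\mathcal F_j(t)$.

Second, fix $j<N$ and $t'<t$. Let $\mathcal B$ be the event that edge $(j,j+1)$ delivers nothing on $(t',t]$. Let $\mathcal H$ be generated by $w_0,\zeta,\chi_1,\dots,\chi_{j-1}$ and the fates of the packets sent by $j$ up to $t'$. Nothing flows back to $j$, so its whole behavior is $\mathcal H$-measurable and
$$
\mathbf P(\mathcal B\mid\mathcal H)=p^{Z_j(t)-Z_j(t')}. \tag{5}
$$
An $\mathcal F_{j+1}(t)$-measurable quantity is a function of $\zeta$ and the record of $j+1$. Its *silent version* is the same function evaluated on the record up to $t'$, followed by silence. The silent version agrees with the original on $\mathcal B$, and is measurable with respect to both $\mathcal H$ and $\mathcal F_j^+(t')$. Conditional densities are always chosen to be probability densities for every record.

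*Proof of Theorem 1(ii):* Let $\theta>0$. Suppose that, for infinitely many $N$, some protocol with rates at most $R$ has $J\le N^\theta$. We will show that
$$
r\ge1/\theta+\min\{1,1/\theta\}. \tag{6}
$$
This gives $\theta\ge2/r$ when $\theta\ge1$, and $\theta\ge1/(r-1)$ when $\theta<1$. In either case $\theta\ge\theta_e$, as required.

*Step 1: a typical edge loses very little information.* Choose $t_0$ such that $\mathbf E\|\varepsilon_N(t)\|^2\le2N^\theta$ for $t\ge t_0$, and consider only such times. Put $X(t)=\xi(t+1)$. Let $\bar X_j(t)$ and $f_j(t,\cdot)$ be its conditional mean and density given $\mathcal F_j(t)$. By (2), $0<f_j\le C$, and $f_1$ is Gaussian with a fixed covariance. Write $F_j(t)=f_j(t,X(t))$.

Follower $N$ can estimate $X(t)$ by $e^\mu v^*x_N(t)$. The nesting of the $\mathcal F_j^+(t)$ and orthogonality therefore give
$$
\mathbf E|X-\bar X_j|^2\le CN^\theta,\qquad\sum_{j<N}\mathbf E|\bar X_j-\bar X_{j+1}|^2\le CN^\theta. \tag{7}
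$$
Gaussian laws maximize entropy for a given variance, so $-\mathbf E\ln F_j\le C\ln N$ for every $j$. The variables $Y_j=\ln(F_j/F_{j+1})$ are thus integrable, and telescoping gives $\sum_{j<N}\mathbf EY_j\le C\ln N$.

Conditioning on $\mathcal F_j^+(t)$ shows that $\mathbf Ee^{-Y_j}=1$. The function $y+e^{-y}-1$ is nonnegative, and is at least $1/e$ for $y\ge1$. Hence $\mathbf P\{Y_j\ge1\}\le e\,\mathbf EY_j$. Consequently the quantities
$$
\Delta_j(t)=N^{-\theta}\mathbf E|\bar X_j(t)-\bar X_{j+1}(t)|^2+\mathbf P\{Y_j(t)\ge1\}
$$
satisfy $\sum_{j<N}\Delta_j(t)\le C\ln N$.

Put $c_0=4\theta+2$. Fix $0<\delta\le\min\{1/4,1/(c_0+1)\}$, and define
$$
\eta=\delta^2,\qquad H=\lceil\theta/\delta+c_0\rceil,\qquad t_q=t_0+q\delta\ln N/(2\alpha).
$$
For each integer $Q$ there is a $j<N$ such that
$$
\sum_{q=1}^Q\Delta_j(t_q)\le CQ\,\frac{\ln N}{N}. \tag{8}
$$
Fix this $j$. Below, "large $N$" does not depend on $Q$, $j$ or the protocol.

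*Step 2: progress at the sender forces broadcasts.* Define the random variable $a_q$ by $F_j(t_q)=N^{-da_q/2}$. It measures the uncertainty of follower $j$ on a logarithmic scale. For $q'<q$ put
$$
\lambda(q',q)=\frac{\ell\,(Z_j(t_q)-Z_j(t_{q'}))}{\ln N},\qquad b(q',q)=a_{q'}+(q-q')\delta .
$$
On $(t_{q'},t_q]$, the probability in (5) equals $N^{-\lambda(q',q)}$.

Call $q$ *active* if $a_q\le a_{q-1}+\delta-2\eta$. Call $q$ *good* if the following three properties hold.

- (a) $-\eta\le a_q\le\theta+\eta$.
- (b) If $q$ is active, then $\lambda(q-1,q)\ge1-\eta$.
- (c) If $\max\{0,q-H\}\le q'<q$ and $\theta+3\eta\le b(q',q)\le2\theta+1$, then $\lambda(q',q)\ge1+b(q',q)-\theta-3\eta$.

We claim that, for large $N$,
$$
\mathbf P\{q\text{ is not good}\}\le CH\big(N^{-\eta/4}+N^{1-\eta}\Delta_j(t_q)\big). \tag{9}
$$

The lower bound in (a) follows from $F_j\le C$. By (7), $X(t_q)$ lies outside the ball of squared radius $N^{\theta+\eta/2}$ about $\bar X_j(t_q)$ with probability at most $CN^{-\eta/2}$. The part of this ball on which $f_j<N^{-d(\theta+\eta)/2}$ has conditional probability at most $CN^{-d\eta/4}$. This accounts for (a).

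For (b) and (c), abbreviate $b=b(q',q)$, $\lambda=\lambda(q',q)$ and $X=X(t_q)$. Let $\phi$ be any $\mathcal F_j^+(t_{q'})$-measurable probability density on $\mathbb R^d$. By (2),
$$
X=e^{\mu(t_q-t_{q'})}\big(X(t_{q'})+W\big),
$$
where $W$ is independent of $\mathcal F_j^+(t_{q'})\vee\sigma(X(t_{q'}))$. Integrating against the conditional density of $X(t_{q'})$ gives
$$
\mathbf E\frac{\phi(X)}{F_j(t_{q'})}=\mathbf E\int\phi\big(e^{\mu(t_q-t_{q'})}(x+W)\big)\,\mathrm dx=N^{-d(q-q')\delta/2}.
$$
By Markov's inequality, outside an event of probability at most $N^{-\eta/2}$,
$$
\phi(X)\le N^{-d(b-\eta)/2}. \tag{10}
$$

For (b), take $q'=q-1$ and let $\phi$ be the silent version of $f_{j+1}(t_q,\cdot)$. Let $V\in\mathcal H$ be the event that (10) holds and (b) fails. On $V$ we have $F_j(t_q)\ge N^{-d(b-2\eta)/2}$. Thus on $V\cap\mathcal B$,
$$
F_j(t_q)/F_{j+1}(t_q)\ge N^{d\eta/2}\ge e.
$$
Since $\lambda<1-\eta$ on $V$, (5) gives $\Delta_j(t_q)\ge N^{\eta-1}\mathbf P(V)$.

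For (c), let $\tilde X$ be the silent version of $\bar X_{j+1}(t_q)$. Take $\phi(x)$ proportional to $(1+|x-\tilde X|)^{-d(1+\eta')}$, where $\eta'=\eta/(4\theta+2)$. For $b$ in the stated range, $(b-\eta)/(1+\eta')\ge b-3\eta/2$. Hence, for large $N$, (10) implies
$$
|X-\tilde X|\ge2N^{(b-2\eta)/2}.
$$
By (7), the inequality $|X-\bar X_j(t_q)|^2\le N^{\theta+\eta}$ fails with probability at most $CN^{-\eta}$. Let $V\in\mathcal H$ be the event that this inequality and (10) both hold, but (c) fails for $q'$. On $V$,
$$
|\bar X_j(t_q)-\tilde X|^2\ge N^{b-2\eta},\qquad\lambda<1+b-\theta-3\eta .
$$
Using (5), we obtain
$$
N^\theta\Delta_j(t_q)\ge\mathbf E\big[1_VN^{-\lambda}N^{b-2\eta}\big]\ge N^{\theta-1+\eta}\,\mathbf P(V).
$$
A union bound over $q'$ completes the proof of (9).

Let $S$ be the number of indices in $\{1,\dots,Q\}$ that are not good. By (8) and (9), $\mathbf ES/Q\to0$ as $N\to\infty$, uniformly in $Q$.

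*Step 3: counting the broadcasts.* Suppose that $q,\dots,q+z$ are good and $q+1,\dots,q+z$ are inactive. Then
$$
-\eta+z\delta(1-2\delta)\le a_{q+z}\le\theta+\eta .
$$
Since $\delta\le1/4$, the number $y=(z+1)\delta$ satisfies
$$
y\le\theta+c_0\delta,\qquad a_{q+z}\ge y-c_0\delta. \tag{11}
$$
In particular, $z+1\le H$.

Consider a maximal run of good indices. Let $q_1<\dots<q_M$ be its active indices, and put $y_l=(q_{l+1}-q_l)\delta$ and $\theta'=\theta+(c_0+1)\delta$. By (11), $y_l\le\theta'$. For $2\le l\le M-1$, properties (a) and (11) give
$$
y_{l-1}+y_l-c_0\delta\le b(q_l-1,q_{l+1}-1)\le2\theta+1 .
$$
Applying (b) at $q_l$ and (c) at $q_{l+1}-1$, we find
$$
\lambda(q_l-1,q_{l+1}-1)\ge(1-\eta)\big[1+(y_{l-1}+y_l-\theta')_+\big]. \tag{12}
$$
Put $\gamma=\min\{1,1/\theta'\}$ and $\rho=1/\theta'+\gamma$. Because $1-\gamma\theta'\ge0$ and $y_{l-1}+y_l\le2\theta'$, the bracket in (12) is at least
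$$
1-\gamma\theta'+\gamma(y_{l-1}+y_l)\ge\rho\,(y_{l-1}+y_l)/2 .
$$
The intervals in (12) are disjoint. Summing over $l$ and using (11) at both ends, a run of length $Q'$ contributes at least $(1-\eta)\rho\delta(Q'-5H)$ to $\lambda(0,Q)$. There are at most $S+1$ runs, so
$$
\mathbf E\lambda(0,Q)\ge(1-\eta)\rho\delta\big(Q-\mathbf ES-5H(\mathbf ES+1)\big).
$$
For fixed $N$, the rate constraint gives $\mathbf E\lambda(0,Q)\le r\delta Q+o(Q)$, uniformly over the finitely many $j$. Divide by $\delta Q$ and let $Q\to\infty$, then $N\to\infty$, and finally $\delta\to0$. This proves (6). $\square$

We now compare Theorem 1 with the best fixed schedule.

**Theorem 2.** *Let $\alpha>0$, $r>1$ and $\theta_t=1/(r-1)$. For $\theta>\theta_t$ and all sufficiently large $N$, every graph admits a time-triggered protocol with rates at most $R$ and $J\le N^\theta$. For $\theta<\theta_t$ and all sufficiently large $N$, the directed chain admits none.*

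**Remark 2.** We have $\theta_e<\theta_t$ exactly when $1<r<2$. As $r\downarrow1$, $\theta_e\to2$ while $\theta_t\to\infty$. Under a fixed schedule, the failures of successive samples compound. Under event triggering, the followers beyond a failure notice it and protect the next sample, although they cannot report back.

*Proof of Theorem 2:* Order the followers by their distance from the pinned set. During $(mL,mL+1]$, let them broadcast $k$ packets each, in this order. Take $k,L$ from (4). In each period the new sample reaches a given follower with probability at least $1-\varrho$, independently of the other periods. Hence $\mathbf P\{\tau_i(t)>aL+1\}\le\varrho^a$. If $\kappa>r/(r-1)$, then $\varrho g(L)\to0$, and Lemma 1 gives
$$
J\le Cg(L)=N^{\kappa/r+o(1)}.
$$
Letting $\kappa\downarrow r/(r-1)$ proves the first assertion.

For the converse, suppose $J\le N^\theta$ on the chain for infinitely many $N$, with $\theta>0$. Choose $t_0$ as before. Let $\mathcal B$ be an event determined by the losses, on which $x_N(t)$ does not depend on the increments of $w_0$ after $t-y$. For $t\ge t_0$ and $1\le y\le t$, (2) gives
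$$
\mathbf P(\mathcal B)\,e^{2\alpha y}\le CN^\theta. \tag{13}
$$

Fix $\vartheta>\theta$ and an integer $M$. Put $y=\vartheta\ln N/(2\alpha)$ and $I_q=(t_0+(q-1)y,\,t_0+qy]$. Starting at the pinned end, form $M$ consecutive groups of $N'=\lfloor(N-1)/M\rfloor$ edges. Let $\mathcal B_{l,q}$ be the event that some edge of group $l$ delivers nothing during $I_q$. By (13), $\mathbf P(\mathcal B_{l,q})\le1/2$ for large $N$.

Let $z_{j,q}$ be the number of broadcasts of $j$ in $I_q$. Let $\bar z_{l,q}$ be its average over group $l$, and let $\Lambda$ be the sum of $p^{z_{j,q}}$ over that group. Since $\mathbf P(\mathcal B_{l,q})\ge1-e^{-\Lambda}$, we have $\Lambda\le\ln2$. By convexity,
$$
\mathbf P(\mathcal B_{l,q})\ge\Lambda/2\ge(N'/2)\,p^{\bar z_{l,q}} .
$$

The events $\mathcal B_{l,q+l}$, $l=1,\dots,M$, are independent. On their intersection, induction on $l$ shows that leader noise occurring after $I_q$ affects no node beyond group $l$ up to the end of $I_{q+l}$. Applying (13) with $My$ in place of $y$ gives
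$$
N^{M\vartheta}(N'/2)^M\,p^{\sum_l\bar z_{l,q+l}}\le CN^\theta .
$$
Take logarithms, average over $q$, and use $\ell Ry=r\vartheta\ln N$. Letting $N\to\infty$ yields $M(1+\vartheta-r\vartheta)\le\theta$. Since $M$ and $\vartheta>\theta$ are arbitrary, $\theta\ge1/(r-1)$. $\square$

One-way communication also limits accuracy when the leader is not exponentially unstable.

**Theorem 3.** *Let $\alpha=0$ and fix $R>0$. For all sufficiently large $N$, the protocol of this section, tuned by (4) with $\kappa=2$, has rates at most $R$ and $J\le C(\ln N)^{2\nu-1}$ on every graph. On the directed chain, every protocol with rates at most $R$ has $J\ge c(\ln N)^{2\nu-1}$.*

*Proof:* The upper bound follows from (3), since $L=O(\ln N)$ and $\varrho\le1/N$.

For the lower bound, assume $J'=J+1<\infty$, and now put $\bar X_j(t)=\mathbf E[x_0(t)\mid\mathcal F_j(t)]$. As in (7), for large $t$,
$$
\mathbf E\|x_0-\bar X_j\|^2\le J',\qquad\sum_{j<N}\mathbf E\|\bar X_j-\bar X_{j+1}\|^2\le J'.
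$$
Let $y=\ln N/(16R\ell)$. Average over the edges and over many consecutive intervals of length $y$. By Markov's inequality, some edge and some interval $(t',t]$ satisfy
$$
\mathbf E[Z_j(t)-Z_j(t')]\le2Ry,\qquad\mathbf E\|\bar X_j(t)-\bar X_{j+1}(t)\|^2\le\frac{4J'}{N-1}.
$$

Let $\tilde X$ be the silent version of $\bar X_{j+1}(t)$. The noise accumulated by the leader on $(t',t]$ is independent of $(x_0(t'),\tilde X)$. In some direction it has variance $\sigma^2\ge cy^{2\nu-1}$.

Suppose $J'\le\sigma^2/256$. Then each of the $\mathcal H$-measurable events
$$
Z_j(t)-Z_j(t')\le8Ry,\qquad\|x_0(t)-\tilde X\|\ge\sigma/4,\qquad\|x_0(t)-\bar X_j(t)\|\le\sigma/8
$$
has probability at least $3/4$. Their intersection has probability at least $1/4$. On it, $\|\bar X_j(t)-\tilde X\|\ge\sigma/8$, and the probability in (5) is at least $N^{-1/2}$. Therefore
$$
\frac{4J'}{N-1}\ge N^{-1/2}\frac{\sigma^2}{256}\ge N^{-1/2}J',
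$$
which is impossible for large $N$. Hence $J+1>\sigma^2/256$. $\square$

## 4 Tracking error growth under an undirected graph $\mathcal G$

On an undirected graph a listener can reply. Its replies are ordinary packets: they can be lost, and they count towards its rate. The familiar rule of retransmitting until acknowledged then removes the dependence on $N$.

**Theorem 4.** *Fix $\alpha\ge0$, $R>0$ and an integer $d_{\max}$. There are constants $c,C$ such that every undirected graph with degrees at most $d_{\max}$ admits a protocol with rates at most $R$, dwell time $c/N$, and $J\le C$.*

*Proof:* Put $\beta=2\alpha+1$. Choose $c$ such that $2\beta c<\ell$ and $1/(2c)$ is an integer, and use slots of length $c/N$. Pinned followers sample at multiples of an integer $L$.

Each follower remembers the newest stamp heard from each neighbor. In an odd slot, it broadcasts if its own stamp exceeds one of these entries. In an even slot, it broadcasts if it received a packet in the preceding slot.

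Each odd-slot broadcast leads to an increase of one of the sender's entries with conditional probability at least $(1-p)^2$. At most $d_{\max}(t/L+1)$ such increases occur by time $t$. The rate of odd-slot broadcasts is therefore at most $d_{\max}/((1-p)^2L)$. The rate of replies is at most $d_{\max}$ times this bound. Thus
$$
L=\big\lceil2d_{\max}^2/((1-p)^2R)\big\rceil
$$
meets the rate constraint.

Fix a sample and a path from a pinned node to $i$. Until $i$ is informed, the front broadcasts in every odd slot. The delay is stochastically dominated by $(2c/N)\sum_{l=1}^NG_l$, where the $G_l$ are independent geometric variables with success probability $1-p$. By Jensen's inequality,
$$
\big(\mathbf Ee^{2\beta cG_1/N}\big)^N\le\mathbf Ee^{2\beta cG_1}<\infty .
$$
Hence $\mathbf P\{\tau_i(t)>L+y\}\le Ce^{-\beta y}$, and Lemma 1 applies. $\square$

## 5 Communication rates required by a given graph

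We now fix the graph. For each follower, prescribe a dwell time $\pi_j>0$ and a rate $0<R_j\le1/\pi_j$. For a nonempty set $T$ of unpinned followers, let $D(T)$ be the set of nodes reachable from $T$, including $T$ itself. Define
$$
\Gamma(T)=\sum_{\substack{(j,i)\in\mathcal E,\ i\in T\\ j\notin D(T)}}R_j\ +\sum_{\substack{(j,i)\in\mathcal E,\ i\in T\\ j\in D(T)\setminus T}}\frac1{\pi_j}. \tag{14}
$$

**Theorem 5.** *Let $\alpha>0$. If a protocol with these dwell times and rates at most $R_j$ has $J<\infty$, then $\Gamma(T)\ge R_*$ for every $T$. Conversely, such a protocol exists if $\Gamma(T)>R_*$ for every $T$. Both statements hold for time-triggered protocols when $1/\pi_j$ is replaced by $R_j$ in (14).*

*Proof:* For necessity, fix $T$, $i\in T$ and $t\ge1$. Let $\mathcal H$ be generated by $w_0$, $\zeta$ and the losses on all edges that do not enter $T$. No edge leaves $D(T)$, so $Z_j(t)$ is $\mathcal H$-measurable for $j\notin D(T)$. Put $m_j=Z_j(t)$ for these nodes, and $m_j=\lfloor t/\pi_j\rfloor+1$ for the others.

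Let $\mathcal B$ be the event that, on each edge entering $T$, the first $m_j$ packets of its sender $j$ are lost. Then $\mathbf P(\mathcal B\mid\mathcal H)=e^{-\ell Z}$, where $Z$ is the sum of the $m_j$ over these edges. Also, $\mathbf EZ\le\Gamma(T)t+o(t)$.

On $\mathcal B$, $v^*x_i(t)$ equals the value $Y$ produced when $T$ receives nothing from outside. This value is $\mathcal H$-measurable and independent of $w_0$. Jensen's inequality gives
$$
\mathbf E\|\varepsilon_i(t)\|^2\ge\exp\Big(2\alpha t-\ell\,\mathbf EZ+2\,\mathbf E\ln\min\{1,e^{-\alpha t}|\xi(t)-Y|\}\Big).
$$
The last expectation is bounded below uniformly in $t$, because $e^{-\mu t}\xi(t)$ has a uniformly bounded density. Thus $J<\infty$ requires $\ell\,\Gamma(T)\ge2\alpha$.

For sufficiency, choose $h_j>1/R_j$ such that all the sums (14), with $1/h_j$ in place of $R_j$, are at least some $\Gamma'>R_*$. Put $h=\max_jh_j$. Pinned followers sample continuously.

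Follower $j$ keeps an entry $\sigma_{jl}$ for each node $l$ from which it is reachable. Here $\sigma_{jj}=s_j$, and the other entries start at $-\infty$. Packets carry these entries, and receivers take entrywise maxima, as with vector clocks in distributed computing. Thus $\sigma_{jl}\le s_l$ at all times. For a parameter $L$, call $j$ *alert* at $t$ if $\min_l\sigma_{jl}(t^-)<t-L$. Starting from $t_0^j=0$, trigger the events at
$$
t_{m+1}^j=t_m^j+\begin{cases}\pi_j,&\text{if $j$ is alert at }t_m^j,\\ h_j,&\text{otherwise.}\end{cases}
$$
An alert is caused by the absence of news, so losses cannot suppress it.

We first check the rates. For each entry $\sigma_{jl}$ there is a walk of at most $2N$ edges from a pinned node through $l$ to $j$. For $t\ge L$, divide $[t+1-L,t)$ into $2N$ equal intervals. If every edge delivers a packet in each of them, no follower is alert during $[t,t+1]$. Inter-event intervals never exceed $h$, so the opposite event has probability at most
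$$
2N|\mathcal E|\,p^{\lfloor(L-1)/(2Nh)\rfloor}.
$$
The rate of alert events therefore tends to zero as $L\to\infty$. The other events have rate at most $1/h_j<R_j$. Fix $L$ large enough to meet all the rate constraints.

Next fix $s\ge0$, and put $T(t)=\{i:s_i(t)<s\}$ for $t\ge s$. This set is nonincreasing and contains no pinned node. Suppose $t\ge s+L$ and $T(t+b)=T(t)=T\ne\emptyset$. Every node of $D(T)$ is then alert throughout $(t,t+b]$. An edge entering $T$ from $j$ carries at least $(b-h)/\pi_j$ packets if $j\in D(T)$, and at least $b/h_j-1$ otherwise. All of them must be lost.

Given the history up to $t$, this has probability at most $Ce^{-\ell\Gamma'b}$. Choose $b$ so large that this is at most $e^{-\beta b}$ for some $\beta>2\alpha$. The set $T(t)$ changes at most $N$ times. Hence, for $m\ge N$,
$$
\mathbf P\{T(s+L+mb)\ne\emptyset\}\le\binom mNe^{-\beta b(m-N)} .
$$
The ages thus have exponential tails of rate greater than $2\alpha$, uniformly in time. Lemma 1 gives $J<\infty$.

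For time-triggered protocols, use $m_j=Z_j(t)$ for every $j$ in the first part, and omit the alerts in the second. $\square$

**Corollary 1.** *Let $\alpha>0$, prescribe positive rates $R_j$, and leave the dwell times free. A finite error requires*
$$
\sum_{(j,i)\in\mathcal E,\ j\notin S,\ i\in S}R_j\ \ge\ R_* \tag{15}
$$
*for every strongly connected component $S$ without a pinned node. Strict inequalities are sufficient, with positive dwell times. In particular, all positive rates suffice on a strongly connected graph. On an acyclic graph, the strict inequalities already suffice for periodic broadcasting.*

*Proof:* No edge enters a component $S$ from $D(S)\setminus S$. The necessity argument for $T=S$ therefore uses no dwell time and gives (15).

Conversely, choose $1/\pi_j>\max\{R_*,R_j\}$. If the second sum in (14) is nonempty, then $\Gamma(T)>R_*$. Otherwise $T$ is a union of components. Every edge entering the topologically first of these components also enters $T$, so the strict form of (15) gives $\Gamma(T)>R_*$. On an acyclic graph, this last argument applies to every $T$ with the time-triggered weights. $\square$

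## 6 Example

Consider pendulums of unit length and mass, as in [9], with the noise model (1) and $p=0.1$.

For hanging pendulums, $\alpha=0$ and $\nu=1$. At any fixed rate, the optimal error has order $\ln N$ on the directed chain, by Theorem 3. It remains bounded on the undirected chain, by Theorem 4.

For inverted pendulums, $\alpha=\sqrt{9.8}\ \mathrm s^{-1}$, so $R_*\approx2.72$ broadcasts per second. Table 1 lists the exponent $\theta$ in the optimal error $N^{\theta+o(1)}$. The entries are computed from the theorems, and $\infty$ means that no finite error is possible.

**Table 1.** Optimal error exponents for a chain of inverted pendulums.

| $r$ | $R$ (s$^{-1}$) | Directed, time-triggered | Directed, event-triggered | Undirected, event-triggered |
|---|---|---|---|---|
| 0.5 | 1.36 | $\infty$ | $\infty$ | 0 |
| 1.1 | 2.99 | 10 | 1.82 | 0 |
| 1.5 | 4.08 | 2 | 1.33 | 0 |
| 2 | 5.44 | 1 | 1 | 0 |
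| 3 | 8.16 | 0.5 | 0.5 | 0 |

## 7 Conclusions

We have determined the cost of one-way communication in leader-following control with independent losses, instantaneous delivery and unquantized packets. For an unstable leader and $r>1$, the optimal error on the worst directed graph grows with exponent $\min\{2/r,1/(r-1)\}$, compared with $1/(r-1)$ for fixed schedules. Event triggering removes this growth on undirected graphs of bounded degree. On a given graph, it lowers the threshold for a finite error only when the graph has cycles.

The boundary cases $r=1$ and $\Gamma(T)=R_*$ are not decided here. The lower bounds remain valid when dwell times or packet sizes are restricted, but the matching protocols in Sections 3 and 4 use dwell times that decrease with $N$. Sharp growth laws with a fixed dwell time, link delays or finite packets remain open.
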